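# A Data-Rate Theorem for Networks of Control Loops with State-based Schedulers and Request Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several linear plants with Gaussian noise report to a common gateway over a slotted, memoryless contention channel. Each sensor has a state-based scheduler, so its decision to request the channel is itself a measurement. We assume that the gateway can tell a silent sensor from one whose packet was lost, apart from detection failures that reveal nothing about the missed requests. For controllable plants with invertible system matrices, we give a necessary and sufficient condition for bringing a given moment of the state below a bound that does not depend on the initial state. The condition involves a single channel use. It covers vector plants, any memoryless contention resolution mechanism, and packets of finite or unlimited size. It is attained without acknowledgements, because the dual effect lets the controller instruct the schedulers through the plants. For a collision channel with unlimited packets and a common loss probability $\varepsilon$, we also solve the case where the gateway senses only whether the channel is busy. One scalar loop on that channel is mean-square stabilizable if and only if $|a|<1+\varepsilon^{-1/2}$, which exceeds the classical limit $|a|<\varepsilon^{-1/2}$.

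## I. Introduction

Suppose that the sensors of $M$ control loops compete for one wireless channel, and that each sensor looks at its plant before asking for access. Ramesh, Sandberg and Johansson [1] studied such *state-based schedulers* and identified two features. First, a scheduling decision is a coarse measurement, so the controller learns something even when no packet arrives. Second, there is a dual effect: by moving the plant, the controller changes what the scheduler does next. They restricted the scheduler so that the dual effect disappears and silence does not move the estimate. This gives a tractable architecture, but leaves open what the unrestricted network can do.

We answer this question for stabilizability, when the controllers share a gateway that detects access requests.

For networks with contention, sufficient stability conditions are known under a decoupling assumption [2] and for state-independent random access [3]. Liu et al. [4] found an exact condition for a central scheduler that uses packet ages and channel states, but not plant states. For one loop, the classical limits are the critical loss probability [5], [6] and the data-rate theorem [7]. Minero et al. [8] combined these two. Their condition is exact for scalar plants and leaves a gap for vector plants. Sahai and Mitter [9] expressed moment stabilizability through anytime capacity, which has no general formula. Stabilization with information carried by event timing was studied in [10], [11], for one loop without random losses. To our knowledge, no exact condition was known that accounts for contention, packet size and the information in scheduling decisions together.

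Our first contribution is such a condition, Theorem 1. It holds for controllable plants with invertible system matrices and for memoryless channels with request detection (Assumption 1). Its converse applies to all local schedulers and encoders and to all controllers, even when the gateway's observations are broadcast to the sensors. Theorem 5 gives a water-filling formula for a lossy collision channel with unlimited packets, a common loss probability and carrier sensing only.

Our second contribution is an architecture that attains the condition with sensors that see only their own states. For one loop with perfect feedback, an optimal encoder can disregard the applied controls [12]. In a network without feedback, schedulers that disregard the controls can lose stabilizability (Proposition 6). With the dual effect, the absence of a feedback link does not shrink the stabilizable region.

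Section II gives the model. Section III states the theorem and proves necessity, and Section IV proves sufficiency. Sections V and VI contain extensions and examples, and Section VII concludes.

## II. Preliminaries

### A. Problem Formulation

**Plant:** Loop $j\in\{1,\dots,M\}$ has dynamics
$$x^j_{k+1}=A_jx^j_k+B_ju^j_k+w^j_k,\qquad x^j_k\in\mathbb R^{n_j}.\tag{1}$$
The pair $(A_j,B_j)$ is controllable, and $A_j$ is invertible, as it is for a sampled plant. The noise is i.i.d. zero-mean Gaussian. The initial state is zero-mean Gaussian with positive definite covariance. All these variables are independent.

Let $n=\sum_jn_j$, and let $x_k$ be the joint state. Write $\lambda_{j,1}\ge\dots\ge\lambda_{j,n_j}>0$ for the moduli of the eigenvalues of $A_j$. We use real Jordan coordinates, in which coordinate $i$ of loop $j$ belongs to a block of modulus $\lambda_{j,i}$. The symbol $|\cdot|$ denotes the maximum norm.

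**State-based scheduler:** The loops share a slot clock. In slot $k$, scheduler $j$ either stays silent ($\gamma^j_k=0$) or requests the channel with a packet ($\gamma^j_k=1$). We call this choice its *input*. A packet takes one of $N_j$ values. We allow $N_j=\infty$, meaning an *ideal* packet that carries a real vector, as in [1].

**Contention resolution mechanism (CRM):** Each loop is given a status
$$\sigma^j_k\in\{\text{silent},\ \text{lost},\ \text{delivered},\ \text{unheard}\},\qquad \sigma_k=\mathcal R(\gamma_k,\chi_k).$$
The variables $\chi_k$ are i.i.d. and independent of the plants. They represent back-off, fading and exogenous traffic. The status is always *compatible* with the request: "silent" requires $\gamma^j=0$, "lost" and "delivered" require $\gamma^j=1$, and "unheard" is compatible with both.

**Assumption 1 (Request detection).** For each status vector $\sigma$, the probability $\mathbb P(\mathcal R(\gamma,\chi_k)=\sigma)$ has the same value $W(\sigma)$ for all $\gamma$ compatible with $\sigma$.

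If no sensor is ever unheard, only one $\gamma$ is compatible with each $\sigma$ that occurs. The assumption then places no restriction on the CRM, which may involve collisions, capture, multi-packet reception, or CSMA with retransmissions inside a slot. The assumption also allows slots in which outside traffic masks all sensors, independently of their requests. It is a form of coarsening at random [13].

**Measurement and controller:** The gateway observes $y_k$, which consists of $\sigma_k$ and the delivered packets. It computes all controls $u_k$ from $y_0,\dots,y_k$ and an independent random seed $\omega$. This differs from [1], where each controller sees only its own deliveries.

We consider two information patterns for the schedulers. All policies are Borel and may vary with time.

- With *full feedback*, the input of scheduler $j$ is a function of $x^j_0,\dots,x^j_k$, of $y_0,\dots,y_{k-1}$ and of $\omega$. The scheduler thus also knows all past controls.
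- With *transmit-only sensors*, the input is a function of $x^j_0,\dots,x^j_k$ alone.

We ask two questions:

1. Which networks can be stabilized with full feedback?
2. Which of them can be stabilized with transmit-only sensors?

### B. Definitions and Properties

Fix a moment order $\eta>0$. The mean-square case is $\eta=2$.

**Definition 1 (Stabilizability).** The network is *stabilizable* if there is a constant $C$ such that, for every choice of initial covariances, some design achieves $\limsup_k\mathbb E|x_k|^\eta\le C$.

**Definition 2 (Volume growth).** For integer $d\in[0,n_j]$, let $\varphi_j(d)=\lambda_{j,1}\cdots\lambda_{j,d}$, with $\varphi_j(0)=1$. Extend $\log\varphi_j$ linearly between integers.

The function $\log\varphi_j$ is concave, because the moduli are in decreasing order.

**Definition 3 (Channel contraction).** For $\beta\in[0,1]^M$, let the requests be independent with $\mathbb P_\beta(\gamma^j=1)=\beta_j$. Set
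$$\pi_j=\begin{cases}1-\beta_j,&\sigma^j=\text{silent},\\ \beta_j,&\sigma^j=\text{lost},\\ \beta_j/N_j,&\sigma^j=\text{delivered},\\ 1,&\sigma^j=\text{unheard}.\end{cases}$$
For $\mu\in[0,\infty)^M$, define
$$F(\beta,\mu)=\mathbb E_\beta\prod_j\pi_j^{\mu_j},\qquad K(\mu)=\min_{\beta\in[0,1]^M}F(\beta,\mu),\tag{2}$$
with the conventions $\beta_j/\infty=0$ and $0^0=1$.

If scheduler $j$ requests the channel on a fraction $\beta_j$ of its possible states, and uses all packet values equally, then $\pi_j$ is the fraction still possible after the slot. For fixed $\mu$, the function $F$ is continuous in $\beta$. By Assumption 1,
$$\mathbb P_\beta(\sigma)=W(\sigma)\prod_j\mathbb P_\beta(\gamma^j\text{ is compatible with }\sigma^j).\tag{3}$$

## III. Stabilizability with State-based Scheduling

### A. The Stabilizability Condition

Define the compact set
$$\mathcal D=\Big\{(\mu,d):\ \mu_j\ge0,\ \ d_j\in[1,n_j],\ \ \sum_j\mu_jd_j=\eta\Big\},$$
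in which the $d_j$ are real numbers. Let
$$\Theta(\mu,d)=K(\mu)\prod_j\varphi_j(d_j)^{\mu_j}.\tag{4}$$

**Theorem 1.** For the network of Section II under Assumption 1, the following are equivalent.

1. The network is stabilizable with full feedback.
2. The network is stabilizable with transmit-only sensors.
3. $\Theta(\mu,d)<1$ for every $(\mu,d)\in\mathcal D$.

If these hold, one design that uses finitely many packet values works for all initial covariances. It keeps the $\eta$-th moments of the states and controls bounded. If $\Theta(\mu,d)>1$ at some point of $\mathcal D$, then $\mathbb E|x_k|^\eta$ grows at least exponentially under every design.

Statement 2 clearly implies statement 1. Lemma 2 shows that 1 implies 3 and gives the exponential growth. Lemmas 3 and 4 show that 3 implies 2. The requirement that $C$ be independent of the initial state is used only to decide the boundary case $\Theta=1$.

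### B. A Lower Bound for All Designs

**Lemma 2.** Fix $(\mu,d)\in\mathcal D$ and positive definite matrices $R^j_0$. There is $c>0$ with the following property. For every $s>0$, if $x^j_0$ has covariance $s^2R^j_0$, then every design with full feedback satisfies
$$\mathbb E|x_k|^\eta\ge c\,s^\eta\,\Theta(\mu,d)^k\qquad\text{for all }k.\tag{5}$$

*Proof.* Let $S=\{j:\mu_j>0\}$. Condition on $\omega$, on all process noise, and on the initial states of the loops outside $S$. The bounds below are uniform in these variables.

Let $Q_j=[-s,s]^{n_j}$, and let $\mathrm{vol}_j$ be the uniform probability on $Q_j$. The law of $(x^j_0)_{j\in S}$ dominates $c_0\bigotimes_{j\in S}\mathrm{vol}_j$, where $c_0>0$ does not depend on $s$.

*Step 1: The uncertainty set is a product.* A history $h=(y_0,\dots,y_{k-1})$ determines the controls up to time $k-1$. Hence
$$x^j_k=A_j^kx^j_0+z_j(h)$$
for some vector $z_j(h)$. Along $h$, the inputs of a loop $j\in S$ are functions of $x^j_0$ alone, and the inputs of the other loops are fixed.

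Keep only the histories that agree with these fixed inputs and in which no ideal packet from $S$ is delivered. There are finitely many. For $j\in S$, let $V_j(h)\subset Q_j$ be the set of initial states whose inputs agree with the statuses and delivered packets in $h$. Put $v_j(h)=\mathrm{vol}_j(V_j(h))$. By Assumption 1,
$$\mathbb P(h\mid x_0)=W(h)\prod_{j\in S}\mathbf 1\{x^j_0\in V_j(h)\},\qquad W(h)=\prod_{t<k}W(\sigma_t),\tag{6}$$
for initial states in the cubes.

*Step 2: One slot contracts by at most $K(\mu)$.* Define
$$\Psi_k=\sum_hW(h)\prod_{j\in S}v_j(h)^{1+\mu_j},\qquad\Psi_0=1.$$
Fix $h$ with all $v_j(h)>0$. For $j\in S$, let $\beta_j$ be the fraction of $V_j(h)$ on which scheduler $j$ requests the next slot. For $j\notin S$, let $\beta_j\in\{0,1\}$ be its request.

Fix the next status vector $\sigma$, and sum over the possible delivered packets. The term of $h$ is multiplied by $W(\sigma)$ and by one factor for each loop. For $j\in S$, this factor is:

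- $1$ if the loop is unheard;
- $(1-\beta_j)^{1+\mu_j}$ if it is silent;
- $\beta_j^{1+\mu_j}$ if its packet is lost;
- $\sum_m\beta_{j,m}^{1+\mu_j}\ge\beta_j^{1+\mu_j}N_j^{-\mu_j}$ if a finite packet is delivered, where $\beta_{j,m}$ is the fraction of $V_j(h)$ that sends value $m$;
- $0$ if an ideal packet is delivered, since these histories were discarded.

The inequality follows from convexity. For $j\notin S$, the factor is the indicator that $\sigma^j$ is compatible with the request.

In every case the factor is at least $\mathbb P_\beta(\gamma^j\text{ is compatible with }\sigma^j)\,\pi_j^{\mu_j}$. Summing over $\sigma$ and using (3), the total multiplier is at least $F(\beta,\mu)$. Therefore
$$\Psi_k\ge K(\mu)^k.\tag{7}$$

*Step 3: Volume forces error.* We claim that, for all $z$, all $r>0$ and all real $e\in[1,n_j]$,
$$\mathrm{vol}_j\{x:|A_j^kx+z|\le r\}\le C_1(r/s)^{e}\,\varphi_j(e)^{-k},\qquad C_1=n^{n/2}.\tag{8}$$
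Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $A_j^k$. Along the $i$-th right singular vector, the part of this set inside $Q_j$ has width at most $2\sqrt n\min(r/\varsigma_i,s)$. For integer $e$, Weyl's inequality gives $\varsigma_1\cdots\varsigma_e\ge\varphi_j(e)^k$, and (8) follows. For other $e$, take a weighted geometric mean of the bounds at the two neighbouring integers.

Define $r_j(h)$ by
$$C_1\big(r_j(h)/s\big)^{d_j}\varphi_j(d_j)^{-k}=v_j(h)/2.$$
By (8), $|x^j_k|>r_j(h)$ on at least half of $V_j(h)$. Since $\sum_j\mu_jd_j=\eta$, on the product of these halves we have
$$|x_k|^\eta\ge\prod_{j\in S}r_j(h)^{\mu_jd_j}=s^\eta\prod_{j\in S}\Big(\frac{v_j(h)\,\varphi_j(d_j)^k}{2C_1}\Big)^{\mu_j}.$$
This product set has volume at least $2^{-M}\prod_{j\in S}v_j(h)$. Summing over $h$ with (6) gives
$$\mathbb E|x_k|^\eta\ge c\,s^\eta\,\Psi_k\prod_j\varphi_j(d_j)^{k\mu_j}.$$
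Now apply (7). ∎

If $\Theta(\mu,d)\ge1$, the right side of (5) is at least $cs^\eta$. Since $s$ is arbitrary, the network is not stabilizable.

## IV. Closed-Loop System Architecture

The minimizing $\beta$ in (2) depends on $\mu$, but one design must meet all the inequalities of Theorem 1 at once. We first achieve this for a fixed message with perfect feedback, by adapting $\beta$ to the observed channel outcomes. We then close the loop and remove the feedback link.

### A. State-based Scheduler Design

Suppose that scheduler $j$ holds a message $z^j\in[0,1]^{n_j}$. A *box* is a product of intervals. A *box code* of length $L$ has two parts.

- In each of $L$ slots, scheduler $j$ chooses an input from a finite set, as a function of $z^j$ and the earlier channel outputs. This function is constant on each cell of a finite partition of the cube into boxes.
- Each output sequence is assigned boxes $\mathcal B^j\subset[0,1]^{n_j}$ with positive side lengths $\ell_{j,i}$. Whenever the schedulers follow their rules, $z^j\in\mathcal B^j$ for all $j$.

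We measure the boxes by their size after $L$ steps of the plant:
$$\xi_j=\max_i\lambda_{j,i}^L\,\ell_{j,i},\qquad \xi=\max_j\xi_j.$$

**Lemma 3.** Suppose that Assumption 1 holds and $\Theta<1$ on $\mathcal D$. There are $C_2<\infty$ and $\theta<1$ such that, for every $L\ge1$, some box code of length $L$ satisfies
$$\mathbb E\,\xi^\eta\le C_2\theta^L\tag{9}$$
when the messages are independent and uniform.

*Proof.* *Step 1: Reduction to finitely many choices.* Fix a point of $\mathcal D$. The inequality $F(\beta,\mu)\prod_j\varphi_j(d_j)^{\mu_j}<1$ holds for some $\beta\in(0,1)^M$. It remains true when each infinite $N_j$ is replaced by a large finite number. The left side is then continuous in $(\mu,d)$, so the inequality holds in a neighbourhood of the point.

The set $\mathcal D$ is compact, and $F$ is nonincreasing in each $N_j$. We can therefore fix finite packet sizes, a finite set $\mathcal A\subset(0,1)^M$ and $\theta_1<1$ such that
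$$\min_{\beta\in\mathcal A}F(\beta,\mu)\prod_j\varphi_j(d_j)^{\mu_j}\le\theta_1\qquad\text{on }\mathcal D.\tag{10}$$
All ratios $\pi_j$ now lie in $[p,1]$ for some $p>0$.

*Step 2: The code.* Each box starts as the unit cube. Let $v_j(t)$ be its volume after $t$ slots. For integers $1\le e\le n_j$, define
$$X_{j,e}(t)=\big(v_j(t)\,\varphi_j(e)^t\big)^{\eta/e},\qquad \Phi_t=\Big(\sum_{j,e}X_{j,e}(t)^\zeta\Big)^{1/\zeta},$$
where $\zeta>0$ is chosen below. Before each slot, compute
$$\tau_{j,e}=\frac{X_{j,e}(t)^\zeta}{\Phi_t^\zeta},\qquad \mu_j=\eta\sum_e\frac{\tau_{j,e}}{e},\qquad d_j=\frac{\eta}{\mu_j}\sum_e\tau_{j,e}.$$
The $\tau_{j,e}$ sum to one. The number $d_j$ is the mean of $e$ under the probability weights $\eta\tau_{j,e}/(e\mu_j)$. Hence $(\mu,d)\in\mathcal D$. Choose $\beta\in\mathcal A$ attaining the minimum in (10).

For each loop, select a coordinate whose weighted side $\lambda_{j,i}^L\ell_{j,i}$ is currently largest. Cut the box along this coordinate into $N_j+1$ pieces. One piece, of relative length $1-\beta_j$, is labelled "silence". The others have relative length $\beta_j/N_j$ and are labelled with the packet values. The silent piece is placed at one end, so the packet pieces together form a box.

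The scheduler applies the label of the piece containing its message. The new box is the union of the pieces that agree with the channel output. Its volume is $\pi_jv_j(t)$.

*Step 3: Decay of $\Phi_t$.* By Assumption 1, given the past outputs, the messages are independent and uniform on their boxes. The requests therefore have law $\mathbb P_\beta$.

In one slot, $X_{j,e}$ is multiplied by $Z_{j,e}=(\pi_j\varphi_j(e))^{\eta/e}$. We have $|\log Z_{j,e}|\le G$ for a constant $G$ that depends on neither $L$ nor $\zeta$. Hoeffding's lemma, applied with the weights $\tau$, gives
$$\frac{\Phi_{t+1}}{\Phi_t}=\Big(\sum_{j,e}\tau_{j,e}Z_{j,e}^\zeta\Big)^{1/\zeta}\le e^{\zeta G^2/2}\prod_{j,e}Z_{j,e}^{\tau_{j,e}}.$$
By concavity of $\log\varphi_j$,
$$\prod_{j,e}Z_{j,e}^{\tau_{j,e}}\le\prod_j\big(\pi_j\varphi_j(d_j)\big)^{\mu_j}.$$
By (10), the conditional expectation of the right side is at most $\theta_1$. Choose $\zeta$ so that $\theta=\theta_1\exp(\zeta G^2/2)<1$. Then $\mathbb E\Phi_L\le n^{1/\zeta}\theta^L$.

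*Step 4: From volume to size.* Let $e\ge1$ be the number of distinct coordinates of loop $j$ that were ever selected. At its last selection, such a coordinate had the largest weighted side, which was at least the final value $\xi_j$. Its final weighted side is therefore at least $p\xi_j$. The other coordinates still have side length one. Hence
$$v_j(L)\ge(p\xi_j)^e\,\varphi_j(e)^{-L}.$$
It follows that $(p\xi_j)^\eta\le X_{j,e}(L)\le\Phi_L$ for every $j$, which proves (9). ∎

### B. An Architecture without Acknowledgements

**Lemma 4.** Consider the plants (1) on a memoryless channel that has finitely many outputs when its inputs are restricted to finite sets. Suppose that box codes satisfying (9) exist for all $L$. Then there is a design with transmit-only sensors under which the $\eta$-th moments of the states and controls are bounded. Their upper limits are bounded independently of the initial covariances.

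*Proof.* Time is divided into frames of $T=L+n+2$ slots. In Jordan coordinates there is $\kappa_L=O(L^n)$ such that
$$|A_j^Tz|\le\kappa_L\max_i\lambda_{j,i}^L|z_i|\qquad\text{for all }j\text{ and }z.\tag{11}$$
Here $A_j^T$ is the $T$-th power, and we write transposes with a prime. Put $a_j=\kappa_L\lambda_{j,1}^L$ and $a=\max_ja_j$.

*Step 1: Signalling through the plant.* Choose a vector $f_j$ with $b_j=B_jf_j\ne0$, and a gain $g>0$. To announce an integer $m$, the gateway applies $u^j_k=gmf_j$ to every plant. Sensor $j$ rounds
$$\frac{b_j'(x^j_{k+1}-A_jx^j_k)}{g\,b_j'b_j}$$
to the nearest integer.

Call a frame *clean* if $|b_j'w^j_k|<g\,b_j'b_j/2$ for all loops and all its slots. In a clean frame, every announcement is read correctly. A sensor that reads an impossible value stays silent for the rest of the frame.

*Step 2: One frame.* Let $x$ be the state at the start of the frame. The gateway holds an integer scale $\Delta\ge1$, initially $1$. It draws a dither $U$ uniformly from a finite grid in $[1,2]^n$, and announces $\Delta$ and the index of $U$ in the first two slots.

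**Scheduler:** Loop $j$ is *in range* if $|x^j|\le\Delta$. Its message is
$$z^j=\begin{cases}(x^j/\Delta+U^j)/6\ \in[0,\tfrac12]^{n_j},&\text{if it is in range},\\ \mathbf 1=(1,\dots,1),&\text{otherwise.}\end{cases}$$
The schedulers run the box code in the next $L$ slots. The gateway announces each channel output as it occurs, so the schedulers can read it before their next decision.

**Observer:** The gateway forms the final boxes.

- If $\mathbf 1\in\mathcal B^j$, it sets $\hat x^j=0$ and $\rho_j=4a_j$.
- Otherwise it sets $\hat x^j=\Delta(6\hat z^j-U^j)$, where $\hat z^j$ is the centre of $\mathcal B^j$, and $\rho_j=12\kappa_L\xi_j$.

The next scale is $\Delta^+=\lceil\rho\Delta\rceil$, where $\rho=\max_j\rho_j$.

**Controller:** The gateway propagates $\hat x$ through the controls it has applied. In the last $n$ slots it steers this prediction to zero, which is possible by controllability. The next frame therefore starts from a state $x^+$ with
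$$|x^{j+}|\le|A_j^T(x^j-\hat x^j)|+\bar w,\tag{12}$$
where $\bar w$ is the norm of the noise accumulated over the frame. It is independent of the past, has all moments, and does not depend on $g$.

In every frame, clean or not, $|\hat x|\le5\Delta$ and $\rho_-\le\rho\le\rho_+$. The constants $0<\rho_-\le\rho_+<\infty$ depend on the code but not on $g$.

*Step 3: Choice of $L$ and the grid.* In a clean frame, every loop that is in range satisfies
$$|A_j^T(x^j-\hat x^j)|\le\Delta^+/2,\qquad \rho_j\le12\kappa_L\xi_j.\tag{13}$$
If $\mathbf 1\notin\mathcal B^j$, this follows from (11) and the definition of $\rho_j$. If $\mathbf 1\in\mathcal B^j$, the first inequality holds because $\rho_j=4a_j$. In that case the box also contains a point of $[0,\frac12]^{n_j}$, so $\xi_j\ge\lambda_{j,1}^L/2$. This gives the second inequality.

Suppose that all loops are in range. If $U$ were uniform on $[1,2]^n$, the joint message would have density at most $6^n$. The code with perfect feedback would then give $\mathbb E\xi^\eta\le6^nC_2\theta^L$.

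The function $z\mapsto\mathbb E[\xi^\eta\mid z]$ is a finite linear combination of indicators of boxes. On a sufficiently fine grid, the same bound therefore holds up to a factor of two, uniformly in $x/\Delta$.

In a clean frame, the actual run coincides with the perfect-feedback run driven by the same channel variables. Since $\kappa_L$ grows only polynomially, we can fix $L$, and then the grid, so that
$$\mathbb E\big[(2\rho)^\eta\,\mathbf 1_{\rm clean}\mid\text{past}\big]\le\tfrac14\qquad\text{whenever all loops are in range.}\tag{14}$$

*Step 4: A Lyapunov function.* Choose $q>\eta$ with $(4a)^\eta2^{-q}\le\frac14$, and choose $H\ge\max\{1,4(2\rho_+)^\eta\}$. Define
$$V=\Delta^\eta+\sum_jV_j,\qquad V_j=H\,|x^j|^q\Delta^{\eta-q}\,\mathbf 1\{|x^j|>\Delta\}.$$
Then
$$V\ge\max(|x|,\Delta)^q\Delta^{\eta-q}\ge\max(|x|,\Delta)^\eta.\tag{15}$$

Consider a clean frame. If loop $j$ is in range, (12) and (13) show that $|x^{j+}|>\Delta^+$ implies $|x^{j+}|\le2\bar w$. Thus $V_j^+\le H(2\bar w)^q$.

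If loop $j$ is out of range, then $\mathbf 1\in\mathcal B^j$. Hence $|x^{j+}|\le a_j|x^j|+\bar w$ and $\Delta^+\ge\max(1,4a_j\Delta)$. This gives
$$V_j^+\le(4a_j)^\eta2^{-q}V_j+H(2\bar w)^q\le\tfrac14V_j+H(2\bar w)^q.$$

For the remaining term, use $(\Delta^+)^\eta\le(2\rho)^\eta\Delta^\eta+2^\eta$. If all loops are in range, apply (14). Otherwise $V\ge H\Delta^\eta$, so $(2\rho)^\eta\Delta^\eta\le V/4$. Adding the bounds gives
$$\mathbb E[V^+\mathbf 1_{\rm clean}\mid\text{past}]\le\tfrac12V+C_3.\tag{16}$$

*Step 5: Frames with misread announcements.* In any frame,
$$|x^+|\le(6a+\bar w)\max(|x|,\Delta),\qquad \rho_-\Delta\le\Delta^+\le(\rho_++1)\Delta.$$
By (15), $V^+\le C_4(1+\bar w)^qV$, where $C_4$ does not depend on $g$.

Whether a frame is clean depends only on the process noise in that frame. By dominated convergence, we can choose $g$ so that
$$C_4\,\mathbb E\big[(1+\bar w)^q\,\mathbf 1_{\text{not clean}}\big]\le\tfrac14.$$
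Together with (16), this yields $\mathbb EV^+\le\frac34\mathbb EV+C_3$.

The initial value of $\mathbb EV$ is finite. Hence $\mathbb EV$ is bounded, with upper limit at most $4C_3$. Inside a frame, the states and controls are bounded by a constant times $|x|+\Delta+\sum|w_k|$, where the sum runs over the frame. The lemma follows from (15). ∎

This completes the proof of Theorem 1. For $\eta=2$, the design has finite average LQG cost.

## V. Extensions and Discussions

### A. A Single Rate-Constrained Link

Let $M=1$. Suppose that the sensor is unheard with probability $\nu$, and that a heard request is lost with probability $\varepsilon$. With $c=\varepsilon+(1-\varepsilon)N^{-\mu}$,
$$F(\beta,\mu)=\nu+(1-\nu)\big[(1-\beta)^{1+\mu}+c\,\beta^{1+\mu}\big].$$
The minimum of the bracket is $(1+c^{-1/\mu})^{-\mu}$, read as zero when $c=0$. The condition of Theorem 1 is therefore
$$\varphi(d)^{\eta/d}\Big[\nu+(1-\nu)\Big(1+\big(\varepsilon+(1-\varepsilon)N^{-\eta/d}\big)^{-d/\eta}\Big)^{-\eta/d}\Big]<1\quad\text{for all real }d\in[1,n].\tag{17}$$

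This contains the classical limits.

- For $\nu=\varepsilon=0$, it is the data-rate theorem for $N+1$ symbols.
- For $\varepsilon=0$ and $N=\infty$, it is the critical loss condition $\nu\lambda_1^\eta<1$.
- For $\varepsilon=0$ and finite $N$, the link is an erasure channel with $N+1$ symbols. The function $-\frac d\eta\log\big(\nu+(1-\nu)(N+1)^{-\eta/d}\big)$ is concave in $d$, so integer $d$ suffice. For $\eta=2$ these are the necessary conditions of [8], which are thus also sufficient for vector plants on this channel.

### B. Using Carrier Sensing Only

In the *lossy collision channel*, simultaneous requests are all lost, and a lone request is lost with probability $\varepsilon\in(0,1)$. Suppose now that the gateway cannot identify failed requests. It sees only "idle", "busy", or a delivered packet.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\varphi$ belong to the joint matrix $\mathrm{diag}(A_1,\dots,A_M)$. Let $h$ be the binary entropy function in nats.

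**Theorem 5.** Consider the plants (1) on this channel, with ideal packets. With either information pattern, the following are equivalent.

1. The network is stabilizable.
2. $\varphi(d)<1+\varepsilon^{-d/\eta}$ for all real $d\in[1,n]$.
3. For some $\beta\in(0,1)$,
$$\sum_{i=1}^n\Big(\log\lambda_i-\frac\beta\eta\log\frac1\varepsilon\Big)^+<h(\beta).\tag{18}$$

*Proof.* Statement 2 is (17) for the joint plant on a single link with $\nu=0$ and $N=\infty$.

For necessity, let one sensor observe the joint plant and simulate all $M$ schedulers. It requests the link whenever at least one of them does, and its packet lists their inputs. The gateway reports "busy" if that packet is lost or lists two or more requests. This reproduces the collision channel exactly, so Theorem 1 gives statement 2.

For sufficiency, apply Lemma 3 to the joint plant on the single link. In each slot, the input depends on only one coordinate of the message. Let the sensor that owns this coordinate apply the input, and let the others stay silent. This is a box code for the $M$ sensors, with "busy" in the role of "lost". Lemma 4 now applies.

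It remains to compare statements 2 and 3. Put $b=\eta^{-1}\log(1/\varepsilon)$. Statement 2 extends to $d\in[0,1)$: it is trivial at $d=0$, and otherwise $\lambda_1^d<(1+e^b)^d\le1+e^{bd}$. On $[0,1]\times[0,n]$, the function
$$f(\beta,d)=h(\beta)+\beta bd-\log\varphi(d)$$
is continuous, concave in $\beta$ and convex in $d$. Moreover,
$$\max_\beta f=\log(1+e^{bd})-\log\varphi(d),\qquad \min_df=h(\beta)-\sum_i(\log\lambda_i-\beta b)^+.$$
The minimax theorem gives the equivalence. ∎

Formula (18) divides the work between packets and timing. If a fraction $\beta$ of the slots carries a lone request, long outages are rare enough to absorb a growth rate $\beta b$ in every mode at once. The pattern of busy and idle slots carries $h(\beta)$ nats per slot, which must cover the remaining growth.

### C. Schedulers That Ignore the State

Suppose that the requests depend only on $\omega$ and past channel outputs, as in centralized age-based scheduling. Then $\beta\in\{0,1\}^M$ in the proof of Lemma 2, and the minimum in (2) can be restricted to these points.

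On the lossy collision channel with ideal packets, take $\mu_j=\eta$ and $d_j=1$ for the most unstable loop. This gives the necessary condition $\varepsilon\lambda_1^\eta<1$, in agreement with [4]. The region of Theorem 5 is strictly larger, since $\varphi(d)\le\lambda_1^d$.

### D. Removing the Dual Effect

To obtain certainty equivalence, [1] considers schedulers that depend only on the initial state and the process noise. Without a feedback link, this restriction can be costly in a network.

**Proposition 6.** Consider the lossy collision channel with ideal packets and with all requests detected. Suppose that each $\gamma^j_k$ is a function of $\omega$, $x^j_0$ and $w^j_0,\dots,w^j_{k-1}$ only. If $\sup_k\mathbb E|x_k|^\eta<\infty$, then
$$\sum_j\Big(\log\frac{\lambda_{j,1}}2\Big)^+\le\frac1\eta\log\frac1\varepsilon.\tag{19}$$

*Proof.* Let $J=\{j:\lambda_{j,1}>2\}$, which we may assume is nonempty. Put $b_j=\log(\lambda_{j,1}/2)$ and $b=\sum_{j\in J}b_j$. Realize the losses with a separate i.i.d. sequence for each loop.

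Fix $k$. Let $m_j$ count the slots before $k$ in which $j$ is the only requester. These counts do not depend on the losses, and they sum to at most $k$. Hence some $j\in J$ satisfies $\mathbb P(m_j\le kb_j/b)\ge1/M$.

Let $\tilde x^j_k$ be the state of this loop if all its packets are lost. In that system, the controls depend on $x^j_0$ only through the request sequence of loop $j$. Thus $\tilde x^j_k$ equals $A_j^kx^j_0$ plus one of $2^k$ vectors, each independent of $x^j_0$.

For fixed $z$, we have $\mathbb P(|A_j^kx^j_0+z|\le r)\le Cr\lambda_{j,1}^{-k}$. A union bound gives $\kappa>0$, independent of $k$, such that
$$\mathbb P\big(|\tilde x^j_k|\le\kappa e^{kb_j}\big)\le\frac1{2M}.$$
Given all primitive variables except the loss sequence of loop $j$, all its packets are lost with probability $\varepsilon^{m_j}$. Therefore
$$\mathbb E|x_k|^\eta\ge\frac{\kappa^\eta}{2M}\exp\Big\{kb_j\Big(\eta-\frac1b\log\frac1\varepsilon\Big)\Big\}.$$
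This is unbounded in $k$ if (19) fails. ∎

For identical scalar plants, (19) requires $|a|\le2\varepsilon^{-1/(\eta M)}$. With the dual effect, Theorem 5 stabilizes every $|a|\le\varepsilon^{-1/\eta}$, for any $M$.

### E. Relation to Other Work

Several ingredients of the proofs have well-known origins.

- For one link, $-\log K$ is Gallager's function $E_0$. Step 2 of Lemma 2 is a product-set version of arguments used for guessing moments [14].
- For a scalar plant on one link, the threshold in (17) is the one suggested by anytime capacity [9] and Sahai's results on delay exponents with feedback [15]. We claim little novelty for that case by itself.
- Repeated splitting of an interval goes back to Horstein [16]. The choice of $\beta$ in Lemma 3 is an exponential-weights form of Blackwell approachability [17].
- Adaptive scaling of a quantizer is standard [7], [18]. Sending channel outputs back through the plant is due to Sahai and Mitter [9].

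The new part is the joint condition (4) for contending loops and vector plants, together with a single design that meets all its inequalities.

## VI. Examples

All examples use $\eta=2$, ideal packets and the lossy collision channel.

### A. Fractional Dimensions Are Needed

Take carrier sensing, $\varepsilon=1/4$, and two scalar plants with $a_1=2.98$ and $a_2=1.67$. The integer conditions of Theorem 5 are $a_1<3$ and $a_1a_2<5$, and both hold. At $d=3/2$, however,
$$a_1\sqrt{a_2}\approx3.851>3.828\approx1+2^{3/2}.$$
The second moment grows exponentially under every design.

Now take $\beta=2/3$ in (18). It shows that one plant with $|a_1|<3$ can share this channel with any number of plants whose spectral radii are at most $2^{2/3}$. A scheduler that ignores the state needs $|a_1|<2$.

### B. Collisions Can Be Necessary

Take two identical scalar plants, detection of all requests, and $\varepsilon\le1/3$. The condition is $a^2K(\mu)<1$ for all $\mu$ with $\mu_1+\mu_2=2$.

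At $\mu=(1,1)$, minimizing $F$ over $\beta_1$ gives
$$\frac{(1-\varepsilon)^2(1-m)^2/4+\varepsilon m^2}{(1+\varepsilon)m},\qquad m=\beta_2^2+(1-\beta_2)^2.$$
The minimum is at $m=(1-\varepsilon)/(1+\varepsilon)$. Thus
$$K(1,1)=\frac{\varepsilon(1-\varepsilon)}{1+\varepsilon},$$
attained at $\beta=(1-b,b)$ with $b(1-b)=\varepsilon/(1+\varepsilon)$.

No other $\mu$ gives a larger value. If both entries are positive, raise the request and silence probabilities of loop $j$ to the power $2/(1+\mu_j)$, and divide them by their sum $Z_j$. Then $F=K(1,1)/(Z_1^{1+\mu_1}Z_2^{1+\mu_2})$, and Hölder's inequality shows that the denominator is at least one. For $\mu=(2,0)$, setting $\beta_2=0$ gives $K\le\varepsilon/(1+\sqrt\varepsilon)^2\le K(1,1)$. The case $\mu=(0,2)$ is symmetric.

The network is therefore stabilizable if and only if
$$a^2<\frac{1+\varepsilon}{\varepsilon(1-\varepsilon)}.$$
A design that never causes a collision has $\beta_1\beta_2=0$ in the proof of Lemma 2, and so needs $a^2\le1+1/\varepsilon$. For $\varepsilon=0.1$ and $a^2=12$, the network can be stabilized, but only by letting packets collide.

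### C. Twenty Loops without Acknowledgements

Take twenty identical scalar plants and $\varepsilon=0.01$. The control-independent schedulers of Proposition 6 need $|a|<2.25$. Transmit-only sensors that use the dual effect stabilize $|a|=10$, even with carrier sensing alone.

## VII. Conclusions and Future Work

We have determined which networks of controllable linear plants with invertible system matrices can be stabilized through a common gateway with request detection. State-based scheduling enlarges the stabilizable region, and the dual effect makes the whole region available without acknowledgements.

The result concerns stabilizability. Our design may need long frames and large signalling gains, and we make no claim that its LQG cost is small. We have not treated channels with memory, or gateways that can mistake a lost packet for silence. In the latter case the conditional law of the message is no longer uniform on a product set, and both halves of the proof would need new ideas.
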